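# A PHASE TRANSITION IN DENSITY-BASED CALIBRATION WITH FUNCTIONAL DATA

Claude

*Autonomous unpublished manuscript*

*Abstract:* Density-Based Inverse Calibration (DBIC) predicts a scalar $Y$ from a curve $X$ through a Gaussian likelihood, estimated with a kernel $K$, a bandwidth $h$ and $p$ principal components. It is known to be consistent when $p$ grows very slowly. We ask what it converges to when more components are kept. The answer is governed by the limit $\kappa$ of $p\|K\|^2/\{2nh\log(1/h)\}$. As long as $\kappa$ is below the maximum of the density $f_Y$ of $Y$, DBIC converges to the Bayes predictor for a prior from which the region $\{f_Y<\kappa\}$ has been deleted. Beyond this value it collapses onto the modes of $f_Y$. For a uniform design on $[0,1]$, it is consistent if and only if $\kappa\le1$. For $1<\kappa<\infty$ it then converges in law to the mean of a Pitman–Yor process centred at a tempered posterior, and its limiting risk is explicit.

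*Key words and phrases:* Calibration, Functional data, Inverse regression, Poisson–Dirichlet distribution, Principal components, Random energy model.

## 1. Introduction

In spectroscopic calibration, a concentration $Y$ has to be recovered from a spectrum $X$ that it has generated. Hernández et al. (2015) model the spectrum as an unknown function of $Y$ plus Gaussian noise. They estimate the mean function by kernel smoothing with bandwidth $h$, and the noise covariance by $p$ principal components of the residuals. The $n$ training concentrations are then averaged with weights proportional to the estimated likelihood. This predictor is called DBIC.

Its consistency was proved by showing that the estimated likelihood converges uniformly. This requires severe restrictions on $p$. For the covariance used in the simulations of that paper and $h=n^{-1/5}$, they impose $p=o(n^{1/42})$, whereas cross-validation selected $p=15$ and $p=47$ there with $n=300$. Related results on plug-in Gaussian classifiers (Baíllo et al., 2011) and on posteriors with random likelihoods (Lie et al., 2018) also rest on the likelihood error being small. To our knowledge, nothing is known about DBIC when this error is large.

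It is therefore natural to ask how many components DBIC can bear, and what it estimates when it is given more. In discriminant analysis, noise accumulated over many coordinates ends in random guessing (Bickel and Levina, 2004; Fan and Fan, 2008). DBIC behaves differently. Its likelihood errors in different smoothing windows average out, and it stays consistent up to $p$ of order $nh\log(1/h)$, which is $n^{4/5}\log n$ in the example above. The averaging then fails first where training concentrations are scarce, and DBIC becomes the exact Bayes predictor for a wrong prior.

The mechanism is that of the random energy model (Derrida, 1981; Ruelle, 1987). Its limit theorems for sums of independent random exponentials are due to Bovier et al. (2002) and Ben Arous et al. (2005); see Arguin and Zindy (2014) for a correlated field. The closest statistical works are Bengtsson et al. (2008), on the collapse of particle filters, and Biroli and Mézard (2024), on a transition of this kind for kernel density estimators in high dimension. There, the dimension makes the exact weights degenerate. Here, the true likelihood is a fixed continuous function of $y$, and the transition is caused by estimation error alone. That error has a variance that depends on $y$, and it is coupled with principal components computed from the same sample.

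Section 2 recalls the estimator and states the results, Section 3 gives two examples, and Section 4 concludes. The proofs are in the Appendix.

## 2. The limits of Density-Based Inverse Calibration

### Presentation of the estimator

Let $\mathcal X$ be a separable Hilbert space of curves and
$$X=r(Y)+e, \tag{2.1}$$
where $e$ is centred Gaussian and independent of $Y$. Its covariance $\Gamma$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$ and an orthonormal basis of eigenfunctions $(\varphi_j)$. With $r_j(y)=\langle r(y),\varphi_j\rangle$, the likelihood is
$$f(x|y)=\exp\Big\{\sum_{j\ge1}\frac{r_j(y)}{\lambda_j}\Big(\langle x,\varphi_j\rangle-\frac{r_j(y)}2\Big)\Big\}.$$
The posterior is $\Pi(dy|x)\propto f(x|y)f_Y(y)\,dy$. Its mean is $\gamma(x)=E(Y|X=x)$.

The training data $x_i=r(y_i)+e_i$, $i\le n$, are i.i.d. from (2.1) and independent of the new pair $(X,Y)$. Put
$$w_k(y)=\frac{K((y_k-y)/h)}{\sum_lK((y_l-y)/h)},\qquad \hat r(y)=\sum_kw_k(y)x_k,\qquad \hat e_i=x_i-\hat r(y_i).$$
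Let $(\hat\lambda_j,\hat\varphi_j)$ be the eigenelements of $\hat\Gamma=n^{-1}\sum_i\hat e_i\otimes\hat e_i$, and let $\hat A=\sum_{j\le p}\hat\lambda_j^{-1}\hat\varphi_j\otimes\hat\varphi_j$. The estimator of Hernández et al. (2015) is given by
$$\hat f(x|y)=\exp\big\langle \hat A\hat r(y),\,x-\hat r(y)/2\big\rangle,\qquad \pi_i(x)=\frac{\hat f(x|y_i)}{\sum_k\hat f(x|y_k)},\qquad \hat\gamma(x)=\sum_i\pi_i(x)y_i .$$
Thus $\hat\gamma(x)$ is the mean of the estimated posterior $\hat\Pi(\cdot|x)=\sum_i\pi_i(x)\delta_{y_i}$. We study this estimator without modification or sample splitting.

### The estimated likelihood

The following assumptions hold throughout.

(B1) $Y$ takes values in $[0,1]$, where $f_Y$ is continuous and positive.

(B2) $r$ is continuous and $\sum_ja_j<\infty$, where $a_j=\sup_y|r_j(y)|/\sqrt{\lambda_j}$.

(B3) For some $\beta>1$ and $j_0$, the sequence $(j^\beta\lambda_j)_{j\ge j_0}$ is nonincreasing.

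(B4) $K$ is a symmetric Lipschitz probability density on $\mathbb R$, zero outside $[-1,1]$ and nonincreasing on $[0,1]$, and $K'$ has bounded variation.

(B5) $p\to\infty$ and, for some $c_0>0$, $n^{c_0-1}\le h\le n^{-c_0}$ and $p\le n^{1-c_0}$.

The summability in (B2) is Assumption (A8) of Hernández et al. (2015). It makes $f(X|\cdot)$ almost surely continuous and positive. No derivative of $r$ or $f_Y$ is needed. Assumption (B3) covers polynomial and exponential decay, and (B4) covers the triangular, Epanechnikov and biweight kernels.

With $\|K\|^2=\int K^2$, define
$$\kappa_n=\frac{p\,\|K\|^2}{2nh\log(1/h)} .$$
Whenever $\kappa$ appears, it is assumed that $\kappa_n\to\kappa\in[0,\infty]$. The analysis has three steps.

- The first step identifies the error of the estimated likelihood, including when it diverges.

**Proposition 1.** *There are i.i.d. standard normal variables $g_1,\dots,g_n$, independent of $(X,Y,y_1,\dots,y_n)$, such that, with $G_i=\sqrt p\sum_kw_k(y_i)g_k$ and $v_i=p\sum_kw_k(y_i)^2$,*
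$$\max_{i\le n}\Big|\log\frac{\hat f(X|y_i)}{f(X|y_i)}-G_i+\frac{v_i}2\Big|=o_P(1+\kappa_n).$$

For $\kappa<\infty$, DBIC thus acts as if it combined the true likelihood with the random prior
$$M_n=\frac1n\sum_ie^{G_i-v_i/2}\,\delta_{y_i},$$
which is independent of $(X,Y)$.

- The second step locates the mass of this prior.

**Proposition 2.** *Let $\kappa<\infty$.*

*(a) If $P(f_Y(Y)=\kappa)=0$, then $M_n\to 1\{f_Y(y)>\kappa\}f_Y(y)\,dy$ weakly, in probability.*

*(b) If $J\subset[0,1]$ is a closed interval of positive length with $\max_Jf_Y\le\kappa$, then, in probability,*
$$\frac{\log M_n(J)}{\log(1/h)}\to-\Big\{\Big(\frac{\kappa}{\max_Jf_Y}\Big)^{1/2}-1\Big\}^2 .$$

- For a uniform design, all intervals have the same exponent. The third step gives the finer limit that is then needed.

**Proposition 3.** *Let $f_Y\equiv1$, $1\le\kappa<\infty$ and $\alpha=\kappa^{-1/2}$. There are constants $m_n>0$ and $c_\alpha>0$ such that $M_n/m_n$ converges in law to the random measure $N$ determined by*
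$$E\exp\Big(-\int\chi\,dN\Big)=\exp\Big(-c_\alpha\int_0^1\chi(y)^\alpha dy\Big)\quad\text{for continuous }\chi>0 .$$

### The phase transition

For $\kappa<\max f_Y$, define the trimmed posterior
$$\Pi_\kappa(dy|x)\propto f(x|y)\,1\{f_Y(y)>\kappa\}f_Y(y)\,dy,$$
and let $\gamma_\kappa(x)$ be its mean.

**Theorem 1.** *Assume (B1)–(B5).*

*(i) If $\kappa<\max f_Y$ and $P(f_Y(Y)=\kappa)=0$, then $\hat\Pi(\cdot|X)\to\Pi_\kappa(\cdot|X)$ weakly in probability, and $E\{\hat\gamma(X)-\gamma_\kappa(X)\}^2\to0$. In particular, DBIC is consistent if $\kappa<\min f_Y$.*

*(ii) If $\max f_Y\le\kappa\le\infty$, then $\hat\Pi(U|X)\to1$ in probability for every open set $U$ containing all maximizers of $f_Y$. If the maximizer is unique, $\hat\gamma(X)$ converges to it in probability.*

*(iii) If $\kappa=\infty$, the variance of $\hat\Pi(\cdot|X)$ and the difference $\hat\gamma(X)-\hat\gamma(e)$ tend to zero in probability, and $\liminf E\{Y-\hat\gamma(X)\}^2\ge\operatorname{Var}Y$.*

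In case (iii), the spectrum and its noise alone yield the same prediction.

Note also that, if $p/(nh)\to\infty$ and $\kappa<\min f_Y$, Proposition 1 gives $\hat f(X|y_1)\to0$ in probability. So DBIC can be consistent while the likelihood estimate on which it is built tends to zero at a typical training value.

For the next result, recall that the Poisson–Dirichlet law $PD(\alpha,0)$ is the law of the ranked points of a Poisson process with intensity $t^{-1-\alpha}dt$ on $(0,\infty)$, divided by their sum. If $(V_k)$ has this law, then $E\sum_kV_k^2=1-\alpha$ (Pitman and Yor, 1997).

**Theorem 2.** *Assume (B1)–(B5), with $Y$ uniform on $[0,1]$.*

*(i) If $\kappa\le1$, then $\hat\Pi(\cdot|X)\to\Pi(\cdot|X)$ weakly in probability.*

*(ii) If $1<\kappa<\infty$ and $\alpha=\kappa^{-1/2}$, then*
$$\big(X,Y,\hat\Pi(\cdot|X)\big)\to\Big(X,Y,\sum_kV_k\delta_{U_k}\Big)\quad\text{in law}.$$
*Here, given $(X,Y)$, the $U_k$ are i.i.d. with density proportional to $f(X|y)^\alpha$, and $(V_k)\sim PD(\alpha,0)$ is independent of everything else. If $\gamma^{(\alpha)}(X)$ and $S^{(\alpha)}(X)$ are the mean and variance of this density, then*
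$$E\{Y-\hat\gamma(X)\}^2\to E\{Y-\gamma^{(\alpha)}(X)\}^2+(1-\alpha)\,ES^{(\alpha)}(X). \tag{2.2}$$

*(iii) If $\gamma(X)$ is not almost surely constant, then $E\{\hat\gamma(X)-\gamma(X)\}^2\to0$ if and only if $\limsup\kappa_n\le1$.*

The limit (2.2) tends to the Bayes risk as $\kappa\downarrow1$. As $\kappa\to\infty$ it tends to $2\operatorname{Var}Y$, twice the risk of ignoring the spectrum.

## 3. Two examples

Models M1 and M2 of Hernández et al. (2015) have a uniform design, $\lambda_j=j^{-1.1}$, and a mean function with finitely many nonzero coordinates. In both, one coordinate of $X$ is correlated with $Y$, so $\gamma(X)$ is not constant. Rescale $Y$ to $[0,1]$, and take $h=n^{-1/5}$ and the Epanechnikov kernel, for which $\|K\|^2=3/5$. Their condition (A11) reads $p^{4.2}=o(n^{0.1})$, that is, $p=o(n^{1/42})$. Within (B5), Theorem 2 replaces it by the necessary and sufficient condition
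$$\limsup_{n\to\infty}\frac{p}{n^{4/5}\log n}\le\frac23 .$$

Next, let $f_Y(y)=1/2+y$, with any $r$ and $\Gamma$ satisfying (B2) and (B3). For $\kappa\le1/2$, DBIC is consistent. For $1/2<\kappa<3/2$, it converges to the posterior mean conditioned on $Y>\kappa-1/2$, which is strictly larger than $\gamma(X)$. For $\kappa\ge3/2$, it converges to $1$. So the bound $\min f_Y$ in Theorem 1(i) cannot be raised.

## 4. Conclusion

DBIC tolerates far more components than was known, and its breakdown takes a precise form. A concentration $y$ is erased from the prior once $p$ exceeds $2nhf_Y(y)\log(1/h)/\|K\|^2$. This threshold depends on neither the mean function nor the noise covariance. Retaining too many components therefore creates a systematic bias against rare concentrations.

The results concern deterministic $p$ and $h$ and nonnegative kernels, and they do not cover $p=n^{1-o(1)}$. Since the transition occurs on the scale $\log(1/h)$, it should be expected to be gradual in moderate samples.

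## 5. Appendix

The letters $C,c$ denote positive constants that do not depend on $n$. Write $L=\log(1/h)\asymp\log n$ and $s=\{p/(nh)\}^{1/2}$, so that $s^2\asymp\kappa_n\log n$. By (B5), we can fix $\delta=n^{-\eta}$ with $\eta>0$ so small that
$$(p/n)^{1/2}+(nh)^{-1/2}\log n=o(\delta^3).$$
We often use the fact that the largest absolute value of $m$ centred normal variables with variances at most one has mean at most $\sqrt{2\log 2m}$. The standard normal distribution function is $\Phi$.

Apply Bernstein's inequality to the intervals whose endpoints are quantiles of order $k/n$. It shows that, with probability tending to one, all intervals $J$ satisfy
$$\big|\#\{k:y_k\in J\}-nP(Y\in J)\big|\le C\big\{(nP(Y\in J)\log n)^{1/2}+\log n\big\}. \tag{5.1}$$
We argue conditionally on a design $(y_i)$ satisfying (5.1).

Put $q(y)^2=\sum_kw_k(y)^2$. Since $K$ and $K^2$ are mixtures of indicators of intervals, (5.1) gives, uniformly on $[0,1]$,
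$$0\le w_k(y)\le\frac C{nh},\qquad 1-o(1)\le\frac{nh\,q(y)^2f_Y(y)}{\|K\|^2}\le C. \tag{5.2}$$
On $[h,1-h]$, the last ratio is $1+o(1)$ uniformly, and it is $1+O(\delta)$ if $f_Y\equiv1$. Near an endpoint, a tail of $K$ of mass $t\le1/2$ is lost. By monotonicity, that tail carries at most a fraction $t$ of $\int K^2$. The ratio is thus asymptotically at least $(1-t)/(1-t)^2\ge1$, as stated.

### Proof of Proposition 1

Two lemmas are used. The first collects Gaussian concentration (Boucheron et al., 2013), the bound of Koltchinskii and Lounici (2017), and Chevet's inequality (Gordon, 1985).

**Lemma 1.** *Let $Z_1,\dots,Z_n$ be i.i.d. centred Gaussian in $\mathcal X$, with covariance $\Sigma$ and $\|\Sigma\|\le1$. Let $\mathbf Z:\mathbb R^n\to\mathcal X$ have columns $Z_i$. Then:*

*(i) $P\big(\,\big|\|Z_1\|-(\operatorname{tr}\Sigma)^{1/2}\big|>1+t\big)\le2e^{-t^2/2}$ for $t>0$;*

*(ii) $E\|n^{-1}\mathbf Z\mathbf Z^*-\Sigma\|\le C\{(\operatorname{tr}\Sigma/n)^{1/2}+\operatorname{tr}\Sigma/n\}$;*

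*(iii) $E\|\mathbf ZM\|\le\|M\|_{HS}+(\operatorname{tr}\Sigma)^{1/2}\|M\|$ for every $n\times n$ matrix $M$.*

The second compares truncated inverses without any spectral gap.

**Lemma 2.** *Let $\Sigma,\hat\Sigma$ be positive compact operators, and let $A,\hat A$ be their inverses truncated to the first $p$ eigenvectors. Let $\mu>0$ be the $p$th eigenvalue of $\Sigma$, let $R=(\Sigma+\mu)^{-1/2}$, and let $Q$ be the spectral projection of $\Sigma$ on $[(1-3\delta)\mu,(1+3\delta)\mu]$, where $\delta\le1/10$. If $\|R(\hat\Sigma-\Sigma)R\|\le\delta^3$, then, with an absolute constant $C$,*
$$\|R^{-1}\hat AR^{-1}\|\le C,\qquad\|R^{-1}(\hat A-A)x\|\le C(\|QRx\|+\delta\|Rx\|)\quad\text{for all }x .$$

*Proof.* By scaling, take $\mu=1$. Then
$$(1-\delta^3)(\Sigma+1)\le\hat\Sigma+1\le(1+\delta^3)(\Sigma+1). \tag{5.3}$$
By the min–max principle, the $p$th eigenvalue of $\hat\Sigma$ lies in $[1-\delta,1+\delta]$. With (5.3), this gives the first bound.

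Using smooth cutoffs at scale $\delta$, choose two functions. The function $F_1$ is $0$ for $t\le1+\delta$ and $1/t$ for $t\ge1+2\delta$. The function $F_2$ has values in $[0,1]$, equals $1$ for $|t-1|\le2\delta$, and vanishes for $|t-1|\ge3\delta$. Each can be written as
$$F(t)=bz+z^2\Psi(z),\qquad z=1/(1+t),$$
with $b=1$ for $F_1$ and $b=0$ for $F_2$. Here $\Psi$ extends to a $C^2$ function supported in $[-1,2]$, with $|\Psi|\le C$ and $|\Psi'|+|\Psi''|\le C\delta^{-2}$. Indeed, for $F_1$ we have $\Psi(z)=1/(1-z)$ near zero.

Write $(\hat\Sigma+1)^{-1}=RHR$, where $\|H-I\|\le2\delta^3$. Bounded self-adjoint operators satisfy $\|e^{itS}-e^{itS'}\|\le|t|\,\|S-S'\|$. The classical Fourier inversion argument, with the Cauchy–Schwarz inequality, therefore gives
$$\|\Psi(RHR)-\Psi(R^2)\|\le C(\|\Psi'\|_2+\|\Psi''\|_2)\,\delta^3\le C\delta .$$
Now $R^{-1}F(\hat\Sigma)R^{-1}=bH+HR\,\Psi(RHR)\,RH$, and the same formula holds for $\Sigma$ with $H=I$. Hence
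$$\|R^{-1}\{F(\hat\Sigma)-F(\Sigma)\}R^{-1}\|\le C\delta\qquad\text{for }F=F_1,F_2. \tag{5.4}$$

The operator $\hat A-F_1(\hat\Sigma)$ is diagonal in the eigenbasis of $\hat\Sigma$. Its entries are bounded, and they vanish at eigenvalues outside $[1-\delta,1+2\delta]$. By (5.3) and (5.4),
$$\|R^{-1}\{\hat A-F_1(\hat\Sigma)\}x\|\le C\|F_2(\hat\Sigma)x\|\le C(\|F_2(\Sigma)x\|+\delta\|Rx\|)\le C(\|QRx\|+\delta\|Rx\|).$$
The same bound holds for $A-F_1(\Sigma)$. Applying (5.4) to $F_1$ completes the proof. □

*Proof of Proposition 1.* Write $r(y)=\Gamma^{1/2}\theta(y)$. By (B2), $\theta$ is continuous, with values in the compact convex set $\Theta=\{\theta:|\langle\theta,\varphi_j\rangle|\le a_j\text{ for all }j\}$. Put
$$\bar\theta_i=\sum_kw_k(y_i)\theta(y_k)\in\Theta,\qquad b_i=\theta(y_i)-\bar\theta_i,\qquad\bar e_i=\sum_kw_k(y_i)e_k .$$
Then $\hat r(y_i)=\Gamma^{1/2}\bar\theta_i+\bar e_i$ and $\hat e_i=e_i+\Gamma^{1/2}b_i-\bar e_i$. Moreover $\max_i\|b_i\|\le\omega_n\to0$, where $\omega_n$ is the modulus of continuity of $\theta$ at $h$.

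Since $\omega_n$ may decrease slowly, we include the bias in the reference covariance:
$$\Gamma_n=\Gamma^{1/2}(I+D)\Gamma^{1/2},\qquad D=n^{-1}\sum_ib_i\otimes b_i,\qquad\operatorname{tr}D\le\omega_n^2\le1 .$$
Let $\mu_j$ be its eigenvalues, and define $\mu,R,Q,A$ as in Lemma 2 with $\Sigma=\Gamma_n$. These depend on the design only. Note that $\|R\Gamma^{1/2}\|\le1$ and $\lambda_p\le\mu\le2\lambda_p\to0$.

*Spectral estimates.* By (B3),
$$\operatorname{tr}(R\Gamma R)\le\sum_j\frac{\lambda_j}{\lambda_j+\lambda_p}\le Cp .$$
The operator $D$ has at most $m=\lceil1/\delta\rceil$ eigenvalues above $\delta$. Hence, for $k\ge j\ge j_0$,
$$\mu_{k+m}\le(1+\delta)\lambda_k\le(1+\delta)(j/k)\mu_j .$$
Let $j\le p$ be the first index, at least $j_0$, for which $\mu_j$ lies in the window defining $Q$. If $\mu_{k+m}$ also lies there, then $k\le(1+C\delta)j$. Thus
$$\operatorname{rank}Q\le C(\delta p+1/\delta).$$

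Let $B=\Gamma^{1/2}A\Gamma^{1/2}$. It has the same nonzero eigenvalues as $A^{1/2}\Gamma A^{1/2}$, which is dominated by the rank $p$ projection $A^{1/2}\Gamma_nA^{1/2}$. So $0\le B\le I$ and $\operatorname{tr}B=p-\operatorname{tr}(BD)\ge p-1$. Since $B$ has rank $p$, it follows that
$$p-2\le\operatorname{tr}B^2\le\operatorname{tr}B\le p. \tag{5.5}$$

*The residual covariance.* Let $\mathbf Z$ and $\mathbf b$ have columns $Re_i$ and $R\Gamma^{1/2}b_i$, and let $\mathbf w=(w_k(y_i))_{k,i}$. Then
$$R\hat\Gamma R=n^{-1}(\mathbf Z+\mathbf b-\mathbf Z\mathbf w)(\mathbf Z+\mathbf b-\mathbf Z\mathbf w)^*,\qquad R\Gamma_nR=R\Gamma R+n^{-1}\mathbf b\mathbf b^* .$$
Each row and column of $\mathbf w$ has $O(nh)$ nonzero entries, of size $O(1/(nh))$. So $\|\mathbf w\|\le C$ and $\|\mathbf w\|_{HS}^2\le C/h$. Also $E\|n^{-1}\mathbf Z\mathbf b^*\|_{HS}^2\le Cp/n$. Lemma 1(ii) and (iii) now yield
$$\|R(\hat\Gamma-\Gamma_n)R\|=O_P\{(p/n)^{1/2}+(nh)^{-1/2}\}=o_P(\delta^3).$$
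Thus Lemma 2 applies with probability tending to one.

Each $\bar e_i$ has the law of $q(y_i)e$. Apply Lemma 1(i) with $t=C\sqrt{\log n}$. With probability tending to one, for all $i$,
$$\|R\bar e_i\|\le C(1+s),\qquad\|QR\bar e_i\|\le C\sqrt\delta(1+s),\qquad\big|\|A^{1/2}\bar e_i\|-\sqrt{v_i}\big|\le\delta. \tag{5.6}$$
Lemma 2 is deterministic, so it applies to $\bar e_i$ despite the dependence between $\bar e_i$ and $\hat A$. It gives
$$\max_i\|R^{-1}(\hat A-A)\bar e_i\|\le C\sqrt\delta(1+s). \tag{5.7}$$

The variable $\langle A\bar e_i,\Gamma^{1/2}\varphi_j\rangle$ is centred normal with standard deviation at most $q(y_i)$. Hence $E\sum_ja_j\max_i|\langle A\bar e_i,\Gamma^{1/2}\varphi_j\rangle|=o(\delta)$. With (5.7), this shows that, with probability tending to one,
$$\max_i\sup_{\theta\in\Theta}|\langle\hat A\bar e_i,\Gamma^{1/2}\theta\rangle|\le C\sqrt\delta(1+s). \tag{5.8}$$

We work on these events, which involve the training sample only. Put
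$$\hat B=\Gamma^{1/2}\hat A\Gamma^{1/2},\qquad z_j=\lambda_j^{-1/2}\langle e,\varphi_j\rangle,\qquad\hat z_j=\langle e,\hat A\Gamma^{1/2}\varphi_j\rangle .$$
Then $\log\hat f(X|y_i)=T_1+T_2+T_3+T_4$, where
$$T_1=\sum_j\langle\bar\theta_i,\varphi_j\rangle\hat z_j+\langle\hat B\bar\theta_i,\theta(Y)-\bar\theta_i/2\rangle,\qquad T_2=\langle\hat A\bar e_i,\Gamma^{1/2}(\theta(Y)-\bar\theta_i)\rangle,$$
$$T_3=\langle\hat A\bar e_i,e\rangle,\qquad T_4=-\tfrac12\langle\hat A\bar e_i,\bar e_i\rangle .$$

*Convergence of $T_1$.* By Lemma 2, $\|\hat B\|\le C$. With the projection $\hat P=\hat A\hat\Gamma$,
$$\lambda_j^{1/2}(\varphi_j-\hat B\varphi_j)=\Gamma^{1/2}(I-\hat P)\varphi_j+\Gamma^{1/2}\hat A(\hat\Gamma-\Gamma)\varphi_j .$$
Since $\Gamma\le2(\hat\Gamma+\mu)$ and $\hat\lambda_p\le2\mu$, the first term has norm at most $C\sqrt\mu$. The second has norm at most $C\|R(\hat\Gamma-\Gamma)R\|\le C(\delta^3+\omega_n^2)$. Dominated convergence gives $\sum_ja_j\|\hat B\varphi_j-\varphi_j\|\to0$.

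Given the training sample, $\hat z_j-z_j$ is centred normal with standard deviation $\|\hat B\varphi_j-\varphi_j\|$. Replacing $(\bar\theta_i,\hat z_j,\hat B)$ by $(\theta(y_i),z_j,I)$ turns $T_1$ into $\log f(X|y_i)$. For all $i$, the difference is therefore at most
$$\sum_ja_j|\hat z_j-z_j|+\sum_j\min(2a_j,\omega_n)|z_j|+C\sum_ja_j\|\hat B\varphi_j-\varphi_j\|+C\omega_n=o_P(1).$$

*Convergence of $T_2$, $T_3$ and $T_4$.* The term $T_2$ is bounded by (5.8). By (5.6) and (5.7), $|T_4+v_i/2|\le C\sqrt\delta(1+s)^2$.

For $T_3$, define
$$g_k=\langle e_k,Ae\rangle/\|\Gamma^{1/2}Ae\| .$$
Given the design and $(X,Y)$, these are i.i.d. standard normal, as required. We have $\langle A\bar e_i,e\rangle=G_i\|\Gamma^{1/2}Ae\|/\sqrt p$. By (5.5) and Lemma 1(i), $\|\Gamma^{1/2}Ae\|=\sqrt p+O_P(1)$, while $\max_i|G_i|/\sqrt p=o_P(\delta)$. Finally, conditioning on the training sample and using (5.7),
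$$\max_i|\langle(\hat A-A)\bar e_i,e\rangle|=O_P\{\sqrt{\delta\log n}\,(1+s)\}.$$

The total error is $o_P(1)+O_P\{\sqrt{\delta\log n}\,(1+s)^2\}=o_P(1+\kappa_n)$. □

### Proof of Proposition 2

Let $\zeta(y)=q(y)^{-1}\sum_kw_k(y)g_k$, so that $G_i=\sqrt{v_i}\,\zeta(y_i)$. This process has unit variance, and its restrictions to sets at distance at least $2h$ are independent. By (5.1) and the Lipschitz property of $K$,
$$E\{\zeta(y)-\zeta(y')\}^2\le C|y-y'|^2/h^2 .$$
Take a grid of mesh $h/L$, and let $y_i^*$ be the grid point nearest to $y_i$. Then
$$\max_i|\zeta(y_i)-\zeta(y_i^*)|=O_P(\sqrt{\log n}/L)=o_P(1). \tag{5.9}$$
The grid has $O(L/h)$ points. Hence $\max_i\zeta(y_i)\le\bar\zeta:=\sqrt{2L}+L^{1/4}$ with probability tending to one.

*Part (b).* Let $F$ be a set on which $f_Y\le\kappa/\tau$, with $\tau\ge1$. By (5.2), $v_i\ge(2\tau-o(1))L$ for $y_i\in F$. Moreover
$$E\big[e^{G_i-v_i/2}1\{\zeta(y_i)\le\bar\zeta\}\big]=\Phi(\bar\zeta-\sqrt{v_i}).$$
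Markov's inequality therefore gives
$$M_n(F)\le\exp\{-(\sqrt\tau-1)^2L+o_P(L)\}, \tag{5.10}$$
which contains the upper bound in (b).

For the lower bound, let $\tau=\kappa/\max_Jf_Y$. Take a closed interval $J'\subset J\cap(0,1)$ of positive length on which $\kappa/f_Y\le\tau+\varepsilon$. It contains at least $c/h$ grid points with independent values of $\zeta$, the largest of which is $\sqrt{2L}(1+o_P(1))$. By (5.1), that point equals $y_i^*$ for at least $cnh/L$ points $y_i\in J'$. By (5.2) and (5.9),
$$M_n(J)\ge(ch/L)\exp\{(2\sqrt\tau-\tau-\varepsilon)L-o_P(L)\}.$$
As $h=e^{-L}$ and $\varepsilon$ is arbitrary, (b) follows.

*Part (a).* Fix a continuous function $\chi$ and $\varepsilon>0$. By (5.10), $M_n(f_Y<\kappa-\varepsilon)\to0$ in probability.

On $F=\{y\in[h,1-h]:f_Y(y)>\kappa+\varepsilon\}$, we eventually have $v_i\le2\tau L$ for some $\tau<1$. Choose $m\in(1,2]$ with $m\tau<1$. Cut $[0,1]$ into consecutive intervals $J_l$ of length $2h$, the last one possibly shorter, and put $Z_l=\int_{F\cap J_l}\chi\,dM_n$. Minkowski's inequality gives
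$$E|Z_l|^m\le Ch^m e^{m(m-1)\tau L}.$$
The $Z_l$ with even $l$ are independent, and so are those with odd $l$. For independent centred variables, the $m$th absolute moment of the sum is at most twice the sum of the $m$th absolute moments (von Bahr and Esseen, 1965). Hence
$$E\Big|\sum_l(Z_l-EZ_l)\Big|^m\le Ch^{(m-1)(1-m\tau)}\to0 .$$

By the law of large numbers for the design, $\sum_lEZ_l=n^{-1}\sum_{y_i\in F}\chi(y_i)$ tends to $\int_{f_Y>\kappa+\varepsilon}\chi f_Y$. Likewise, the conditional mean of the remaining mass of $M_n$ tends to $P(|f_Y(Y)-\kappa|\le\varepsilon)$. Letting $\varepsilon\to0$ proves (a). □

### Proof of Proposition 3

Let $W$ be a two-sided Brownian motion and
$$\xi(t)=\|K\|^{-1}\int K(t'-t)\,dW(t').$$
This process is stationary with unit variance. Integration by parts and (B4) show that it has $C^1$ paths, and that $|\xi(t)|+|\xi'(t)|\le C\sup_{|t'|\le1}|W(t+t')-W(t)|$. Hence
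$$\sup_{|t|\le T}(|\xi(t)|+|\xi'(t)|)=O_P(\sqrt{\log T}). \tag{5.11}$$
Its covariance function $\rho$ vanishes outside $[-2,2]$. With $\nu=\|K'\|/\|K\|$, we have $1-\rho(t)\sim\nu^2t^2/2$ at zero, and
$$c\min(t^2,1)\le1-\rho(t)\le\nu^2t^2/2 .$$

The next lemma is a version, for this process, of the limit theorems of Ben Arous et al. (2005). Its proof conditions on the value at one point, in the manner of Berman (1992).

**Lemma 3.** *Let $T\to\infty$, $\sigma^2/(2\log T)\to\kappa\in[1,\infty)$ and $\alpha=\kappa^{-1/2}$. Let $I_T$ be intervals with $[3,T-3]\subset I_T\subset[0,T]$. There are constants $c_\alpha>0$ and $d_T$, with $\log d_T\sim\alpha\sigma^2$, such that for every continuous $\chi>0$ on $[0,1]$,*
$$E\exp\Big\{-\frac1{d_T}\int_{I_T}\chi(t/T)e^{\sigma\xi(t)}dt\Big\}\to\exp\Big(-c_\alpha\int_0^1\chi^\alpha\Big).$$

*Proof.* Set $d_T=e^{\sigma u}/\sigma$, where $u\sim\alpha\sigma$ is chosen below. For $\ell\ge2$ and $z>0$, put
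$$Z=d_T^{-1}\int_0^\ell e^{\sigma\xi(t)}dt,\qquad\Lambda_\ell(z)=E(1-e^{-zZ}),\qquad\psi(x)=\frac{1-e^{-x}}x\le\min(1,1/x).$$
Write $1-e^{-zZ}=zZ\psi(zZ)$, expand the factor $Z$ as an integral over $t$, and condition on $\xi(t)=u+w/\sigma$. The process $\Delta(t)=\xi(t)-\rho(t)\xi(0)$ is independent of $\xi(0)$, so stationarity gives
$$\Lambda_\ell(z)=z\Phi'(u)\int_0^\ell\!\!\int_{\mathbb R}e^{(1-u/\sigma)w-w^2/(2\sigma^2)}\,E\psi\big(ze^wJ_t(w)\big)\,dw\,dt, \tag{5.12}$$
where
$$J_t(w)=\sigma\int_{-t}^{\ell-t}\exp\{\sigma\Delta(t')-(\sigma u+w)(1-\rho(t'))\}\,dt' .$$

*Domination.* The range $[-t,\ell-t]$ contains $[0,1/\sigma]$ or $[-1/\sigma,0]$. On that interval, $\sigma\Delta(t')$ has variance at most $\nu^2$. Jensen's inequality there gives
$$E\{1/J_t(w)\}\le Ce^{Cw/\sigma^2}\qquad\text{for }w\ge0 .$$
For $w\ge0$ and large $T$, the integrand in (5.12) is thus at most $C_ze^{-\alpha w/2}$. For $w<0$ we use $\psi\le1$.

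*Convergence of $J_t(w)$.* Let $\ell=\sqrt\sigma$. Along any sequences with $t\in[1,\ell-1]$ and $w=o(\sigma^2)$, we claim that, in probability,
$$J_t(w)\to J:=\int_{\mathbb R}\exp\{x\xi'(0)-\alpha\nu^2x^2/2\}\,dx=\Big(\frac{2\pi}{\alpha\nu^2}\Big)^{1/2}e^{\xi'(0)^2/(2\alpha\nu^2)}. \tag{5.13}$$
On $|t'|\le1$, substitute $t'=x/\sigma$. The exponent converges pointwise and is at most $|x|\sup_{[-1,1]}|\Delta'|-cx^2$, so dominated convergence applies. By (5.11), the range $1<|t'|\le\ell$ contributes at most $2\sigma\ell\exp\{o_P(\sigma^2)-c\sigma^2\}$. This proves (5.13).

*The case $\alpha<1$.* Choose $u>0$ with $T\Phi'(u)=1$, so that $u\sim\alpha\sigma$. For $w<0$, the integrand in (5.12) is eventually at most $e^{(1-\alpha)w/2}$. By dominated convergence,
$$\frac T\ell\Lambda_\ell(z)\to z\int_{\mathbb R}e^{(1-\alpha)w}E\psi(ze^wJ)\,dw=c_\alpha z^\alpha,$$
where $c_\alpha=E(J^{\alpha-1})\int_0^\infty x^{-\alpha}\psi(x)\,dx\in(0,\infty)$.

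*The case $\alpha=1$.* Put $H(u)=\int_{-\infty}^0e^{(1-u/\sigma)w-w^2/(2\sigma^2)}dw$. Then
$$T\Phi'(u)H(u)=T\sigma e^{\sigma^2/2-\sigma u}\Phi(u-\sigma).$$
For each $\varepsilon\in(0,1)$, this tends to $\infty$ at $u=(1-\varepsilon)\sigma$ and to $0$ at $u=(1+\varepsilon)\sigma$. So we can choose $u\sim\sigma$ making it equal to one. By Fatou's lemma $H(u)\to\infty$, and the range $w\ge0$ in (5.12) is therefore negligible.

After division by $H(u)$, the weight on $w<0$ is the density of $\sigma(V-u)$, where $V\sim N(\sigma,1)$ is conditioned on $V<u$. Under this law $w=o_P(\sigma^2)$. Also $w\to-\infty$ in probability, because bounded sets have mass $O(1/H(u))$. By (5.13) and $\psi(0+)=1$, we obtain $(T/\ell)\Lambda_\ell(z)\to z$, so $c_1=1$.

*Conclusion.* In both cases, the bounds above also give $\Lambda_{\ell'}(1)\le C\ell'/T$ for every $\ell'\ge2$. Divide $I_T$ into blocks of length $\ell=\sqrt\sigma$ separated by gaps of length $2$, with a remainder of length at most $\ell+2$. Let $Z'$ be the integral of $e^{\sigma\xi}/d_T$ over the gaps and the remainder. Since $1-e^{-x}$ is subadditive,
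$$E(1-e^{-Z'})\le C(1/\ell+\ell/T)\to0 .$$
The blocks are independent. On the $k$th block, $\chi(t/T)=(1+o(1))\chi_k$ for a constant $\chi_k$, uniformly in $k$. By monotonicity, the convergence of $(T/\ell)\Lambda_\ell(z)$ is locally uniform in $z>0$. The expectation in the lemma therefore equals
$$\prod_k\Big\{1-\frac\ell T\big(c_\alpha\chi_k^\alpha+o(1)\big)\Big\}+o(1)\to\exp\Big(-c_\alpha\int_0^1\chi^\alpha\Big).\qquad\square$$

*Proof of Proposition 3.* Relabel the sample so that $y_1<\dots<y_n$. Put
$$T=1/h,\qquad t_k=k/(nh),\qquad\sigma^2=p\|K\|^2/(nh)=2\kappa_nL .$$
Realize $g_k=\sqrt{nh}\,\{W(t_k)-W(t_{k-1})\}$. Let $K_i$ be the step function equal to $K((y_k-y_i)/h)$ on $(t_{k-1},t_k]$. Then $\zeta(y_i)=\|K_i\|^{-1}\int K_i\,dW$.

Call $i$ interior if $t_i\in[2,T-2]$. By (5.1),
$$\big|(y_k-y_i)/h-(t_k-t_i)\big|\le\delta\max(1,|y_k-y_i|/h).$$
For interior $i$, it follows that $\|K_i-K(\cdot-t_i)\|\le C\delta$. Also $y_i\in[h,1-h]$, so $v_i=\sigma^2(1+O(\delta))$. Together with (5.11), this gives
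$$G_i-v_i/2=\sigma\xi(t)-\sigma^2/2+o_P(1),\qquad y_i=t/T+o(1),$$
uniformly over interior $i$ and $t\in(t_{i-1},t_i]$. Let $I_T$ be the union of these cells. The interior indices contribute to $\int\chi\,dM_n$ the amount
$$(1+o_P(1))\,he^{-\sigma^2/2}\int_{I_T}\chi(t/T)e^{\sigma\xi(t)}dt .$$

The other $O(nh)$ points $y_i$ lie within $3h$ of an endpoint, where the grid has only $O(L)$ points. For these indices, (5.9) gives $\max_i|G_i|=o_P(L)$, and (5.2) gives $v_i\ge\sigma^2-o(L)$. Their contribution is at most $he^{-\sigma^2/2+o_P(L)}$. This is negligible against $m_n=he^{-\sigma^2/2}d_T$, since $\log d_T\asymp L$.

Lemma 3 now gives convergence of the Laplace functionals of $M_n/m_n$, and hence convergence in law. □

### Proof of Theorem 1

If $\kappa<\infty$, Proposition 1 shows that, in total variation,
$$\hat\Pi(dy|X)=\frac{f(X|y)\,M_n(dy)}{\int f(X|y')\,M_n(dy')}+o_P(1). \tag{5.14}$$

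*Part (i).* Since $f(X|\cdot)$ is continuous and positive, the weak convergence follows from (5.14) and Proposition 2(a). The means are bounded, so they converge in mean square.

*Part (ii).* Let $\kappa<\infty$. Cover $[0,1]\setminus U$ by finitely many closed intervals that contain no maximizer of $f_Y$. By Proposition 2(b), each has $M_n$-mass $o_P(M_n([0,1]))$. The result follows from (5.14).

Let $\kappa=\infty$. Then $v_i\asymp s^2$ and $s^2/\log n\to\infty$, so Proposition 1 gives $\log\hat f(X|y_i)=-v_i/2+o_P(s^2)$ uniformly in $i$. By (5.2), $v_i\ge\min_kv_k+cs^2$ whenever $y_i\notin U$. These indices have total weight at most $n\exp\{-cs^2/2+o_P(s^2)\}$, which tends to zero.

*Part (iii).* Given the training sample, the variables $H_i=\langle\hat A\hat r(y_i),e\rangle$ are jointly centred normal. Put $c_i(y)=\langle\hat A\hat r(y_i),r(y)\rangle$. With probability tending to one, the training sample is such that
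$$\operatorname{Var}H_i\le Cs^2,\qquad\sup_y|c_i(y)|\le C(1+\sqrt\delta\,s),\qquad\operatorname{Var}(H_i-H_k)\ge cs^2\ \text{ if }|y_i-y_k|\ge2h .$$
The first bound follows from Lemma 2 and (5.6), and the second from $\|\hat B\|\le C$ and (5.8). For the third, $\bar e_i$ and $\bar e_k$ are independent. So (5.5) and Lemma 1(i) give $\|\Gamma^{1/2}A(\bar e_i-\bar e_k)\|\ge cs$ for all such pairs. By (5.7), this norm differs from the standard deviation of $H_i-H_k$ by $O(1+\sqrt\delta\,s)=o(s)$.

Fix such a training sample and any $x\in\mathcal X$. The weights $\pi_i=\pi_i(e+x)$ are proportional to $e^{H_i}$ times constants. Gaussian integration by parts, as commonly used for spin glasses (Panchenko, 2013), gives
$$\tfrac12E\sum_{i,k}\pi_i\pi_k\operatorname{Var}(H_i-H_k)=E\sum_i\pi_iH_i\le E\max_iH_i\le Cs\sqrt{\log n}.$$
Hence, uniformly in $x$,
$$E\sum_{i,k}\pi_i\pi_k|y_i-y_k|\le2h+C\sqrt{\log n}/s\to0. \tag{5.15}$$
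Taking $x=r(Y)$ shows that the variance of $\hat\Pi(\cdot|X)$ tends to zero.

Next, with weights evaluated at $e+tr(y)$,
$$\frac d{dt}\hat\gamma(e+tr(y))=\tfrac12\sum_{i,k}\pi_i\pi_k(y_i-y_k)\{c_i(y)-c_k(y)\}.$$
Integrate over $t\in[0,1]$, and use (5.15) and $s\le h^{-1/2}$. This gives
$$E|\hat\gamma(X)-\hat\gamma(e)|\le C(1+\sqrt\delta\,s)(h+\sqrt{\log n}/s)\to0 .$$
Since $\hat\gamma(e)$ is independent of $Y$, its risk is at least $\operatorname{Var}Y$. All variables are bounded, so the risk bound follows. □

### Proof of Theorem 2

For $\kappa<1$, part (i) is contained in Theorem 1(i). Let $1\le\kappa<\infty$. By Proposition 3, (5.14) and the independence of $M_n$ and $(X,Y)$, the measure $\hat\Pi(\cdot|X)$ converges in law, jointly with $(X,Y)$, to the normalization of $f(X|y)N(dy)$. Here $N$ is independent of $(X,Y)$.

If $\kappa=1$, then $N$ is Lebesgue measure, so $M_n/m_n$ converges in probability. This completes (i).

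If $\kappa>1$, then, given $(X,Y)$, the measure $f(X|y)N(dy)$ has Laplace functional
$$\chi\mapsto\exp\Big\{-c_\alpha\int_0^1\chi(y)^\alpha f(X|y)^\alpha dy\Big\}.$$
Its atom sizes and locations therefore form a Poisson process with intensity proportional to $t^{-1-\alpha}dt\,f(X|y)^\alpha dy$. This is the familiar tilting property of such processes (Panchenko, 2013, Chapter 2). Normalization gives $\sum_kV_k\delta_{U_k}$.

Given $(X,Y)$, the variable $\sum_kV_kU_k$ has mean $\gamma^{(\alpha)}(X)$ and variance $S^{(\alpha)}(X)\,E\sum_kV_k^2=(1-\alpha)S^{(\alpha)}(X)$. Since the loss is bounded and continuous, (2.2) follows.

For (iii), pass to subsequences along which $\kappa_n\to\kappa\in[0,\infty]$. The excess risk is
$$E\{\hat\gamma(X)-\gamma(X)\}^2=E\{Y-\hat\gamma(X)\}^2-E\{Y-\gamma(X)\}^2 .$$
It tends to zero if $\kappa\le1$. If $1<\kappa<\infty$, its limit is at least $(1-\alpha)ES^{(\alpha)}(X)>0$. If $\kappa=\infty$, Theorem 1(iii) shows that its lower limit is at least $\operatorname{Var}\gamma(X)>0$. □
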